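# What the Sampled Signum Protocol Tracks: A Degree-Weighted Average at High Degree and a Median on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average tracking controller of Rahili and Ren applies one signum to the sum of an agent's relative positions. Its Filippov solutions are not unique, so the tracked signal depends on the implementation. We ask what the controller tracks under fast sampling, and answer the question for large networks and generic references. When the mean degree $\bar d$ is large, $N$ agents track the degree-weighted average of the references. The error, relative to the gain, is at most $\sqrt{\ln N/\bar d}+2/\sqrt N$ on every connected graph, and the exponent $1/2$ is optimal. On trees and cycles, with references that vary slowly along the edges, the agents compute a median instead. Among networks with uniformly integrable normalized degrees, the ordinary average is recovered if and only if the mean degree diverges, however slowly, and the graphs are asymptotically regular.

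## I. Introduction

Sensor fusion, distributed filtering and formation control all require agents to follow the average of time-varying signals, each known to one agent only. Linear algorithms for this task generally leave a residual error unless a model of the signals is available [2]. In [3], the error is removed by placing a signum on every edge. The two ends of an edge then apply opposite inputs, so the coupling cancels in the sum of the states.

In [1], each agent instead takes a single signum of its total disagreement. This needs one comparator per agent and no communication. The analysis there reduces single-integrator, double-integrator and Euler–Lagrange agents to one first-order equation. However, the coupling no longer cancels. As observed in [5] for the protocol of [4], such a system can slide along the consensus line at many speeds. The tracking claim of [1] therefore fails for general Filippov solutions (Remark 1), and it is natural to ask what an implementation tracks.

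For continuous node-wise funnel couplings, the collective motion is found in [6]. It is set by the coupling functions, which can be designed to give a median. The selection of sliding motions by time discretization is studied in [7], [8] for two switching surfaces, where the selected speed can be erratic. Without references, the sampled protocol reduces to parallel chip-firing. The activity of that game is analyzed on complete graphs in [9] and on graphons in [10], and its middle stair is determined on all graphs in [11]. In those works all nodes fire at the same rate. Unequal references force unequal rates, and those results no longer apply.

In this paper, the sampled motion is first expressed through a rotation number, by a standard construction for forced monotone maps (compare [9], [12]). The main results then identify this number. Theorems 2 and 3 give the degree-weighted average, Theorem 4 and Corollary 1 give the median, and Theorem 5 says which networks average. Theorem 4 builds on the edge charges of [11], which are combined here with an energy estimate to handle unequal, aperiodic rates. To our knowledge, neither the degree weighting nor the median has been identified before for this protocol.

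## II. Notations and Preliminaries

The graph $G$ is simple, undirected and connected, with nodes $1,\dots,N$, $N\ge3$, and edge set $E$. Its adjacency matrix is $[a_{ij}]$, its Laplacian is $L$, its degrees are $d_i$, and their mean is $\bar d$. Put
$$\omega_i=\frac{d_i}{N\bar d},\qquad P=\Big[\frac{a_{ij}}{d_i}\Big],\qquad \langle x,y\rangle=\sum_i\omega_ix_iy_i,\qquad \|x\|^2=\langle x,x\rangle .$$
The matrix $P$ is a self-adjoint contraction for this inner product. The range of $I-P$ is $\{x:\omega^Tx=0\}$.

Let $\mathbf 1$ be the vector of ones, $\operatorname{osc}x=\max_ix_i-\min_ix_i$, and $\operatorname{TV}(x)=\sum_{ij\in E}|x_i-x_j|$. Inequalities, maxima and scalar functions act componentwise. We write $\operatorname{saw}(t)$ for the representative of $t$ modulo $2$ in $(-1,1]$. Throughout, $\theta$ is uniform on $[0,2)^N$. This randomness is only a tool of the analysis.

**Lemma 1** ([13]). There is a universal $c_0\in(0,1]$ such that the eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N$ of $P$ satisfy $1-\lambda_j\ge c_0(j/N)^3$ for $j\ge2$.

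The process $Z_n(t)=n^{-1/2}\sum_{i\le n}\operatorname{saw}(\theta_i-t)$ is twice a uniform empirical process with its mean over $t$ removed. Donsker's theorem and the Dvoretzky–Kiefer–Wolfowitz inequality therefore give the following.

**Lemma 2.** We have $\sup_n\mathbb E\|Z_n\|_\infty^2<\infty$. In the uniform norm, $Z_n$ converges in law to a continuous $2$-periodic Gaussian process $Z$ with zero integral. The Fourier coefficients of $Z$ of positive index are independent nondegenerate complex Gaussians.

## III. Problem Statement

Agent $i$ has a reference $r_i(t)$. The controller acts coordinatewise, so scalar states suffice. With a common gain $\beta$, the first-order closed loop of [1] is
$$\dot x=-\beta\operatorname{sgn}(Lx)-x+\beta w(t),\qquad w=(r+\dot r)/\beta. \tag{1}$$

**Remark 1.** Every nonconstant sign vector equals $\operatorname{sgn}(Lx)$ on an open cone, and the convex hull of these vectors contains $\pm(1-2/N)\mathbf 1$. Thus, for $r\equiv0$, every point $c\mathbf 1$ with $|c|\le\beta(1-2/N)$ is a Filippov equilibrium. This is the mechanism of [5, Example 5]. The step of [1] that fails is the passage from $Lx\to0$ to the vanishing of the signum term.

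Holding the control over periods of length $h$ gives
$$x^{k+1}=x^k+h\big[-\beta\operatorname{sgn}(Lx^k)-x^k+\beta w(kh)\big]. \tag{2}$$
A zero entry of $Lx^k$ is called a *tie*. At a tie the signum may take any value in $\{-1,0,1\}$.

**Assumption 1.** The references are $C^1$ and $\sup_t\|w(t)\|_\infty<1$.

**Assumption 2.** For almost every $t$, we have $\nu^Tw(t)\notin\mathbb Z$ for all nonzero $\nu\in\mathbb Z^N$ with $\mathbf 1^T\nu=0$.

The bound in Assumption 1 follows from the gain condition of [1]. By Fubini's theorem, any references satisfy Assumption 2 after almost any constant vector is added to them. The goal is to find the signal that (2) tracks as $h\to0$.

### A. The Motion Selected by Sampling

For constant $w$ with $\operatorname{osc}w<2$, define
$$F_w(z)=z-\operatorname{sgn}(Lz)+w,\qquad D_n(z,w)=(F_w^n(z)-z)_1,$$
where now $\operatorname{sgn}(0)=1$. The map $F_w$ commutes with adding multiples of $\mathbf 1$, and
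$$F_w^k(z)\equiv z+k(w+\mathbf 1)\pmod 2. \tag{3}$$
It is monotone on each residue class:
$$z\le z',\quad z'-z\in2\mathbb Z^N\quad\Longrightarrow\quad F_w(z)\le F_w(z'). \tag{4}$$
Indeed, this is clear in a coordinate where $z_i'\ge z_i+2$. Where $z_i'=z_i$, we have $(Lz')_i\le(Lz)_i$.

**Lemma 3.** Let $z^{k+1}=(1-h)z^k-\operatorname{sgn}(Lz^k)+w^k$, with $0\le h\le1/2$ and $\|w^k\|_\infty\le1-\eta$ for some $\eta>0$. There is $C=C(G,\eta)$ such that $\operatorname{osc}z^k\le C(1+\operatorname{osc}z^0)$ for all $k$, and $\operatorname{osc}z^k\le C$ for $k\ge C\operatorname{osc}z^0$.

*Proof.* Let $V_k=(z^k)^TLz^k$. Expanding the square gives
$$V_{k+1}\le V_k-\eta\|Lz^k\|_1+16|E|\le V_k-a\sqrt{V_k}+16|E|$$
with $a=a(G,\eta)>0$. If $\sqrt{V_k}\ge32|E|/a$, then $\sqrt{V_{k+1}}\le\sqrt{V_k}-a/4$. Otherwise $V_{k+1}\le V_k+16|E|$. Both claims follow, since $\sqrt{z^TLz}$ and $\operatorname{osc}z$ are equivalent seminorms. ∎

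After $w$ is centered, Lemma 3 with $h=0$ applies to the orbits of $F_w$.

**Lemma 4.** The limit $\rho(w)=\lim_n\mathbb E D_n(\theta,w)/n$ exists. The function $\rho$ is continuous and odd, and $\rho(w+c\mathbf 1)=\rho(w)+c$. If $z$ is uniform modulo $2$ and $\operatorname{osc}z\le R$, then
$$|\mathbb E D_n(z,w)-n\rho(w)|\le C, \tag{5}$$
where $C$ is independent of $n$ and locally uniform in $(w,R)$.

*Proof.* Let $z'\in[0,2)^N$ be the reduction of $z$. Then $z$ lies between $z'+a\mathbf 1$ and $z'+b\mathbf 1$ for even integers with $b-a\le R+2$. By (4),
$$|D_n(z,w)-D_n(z',w)|\le R+2.$$
Apply this to $z=F_w^m(\theta)$, using (3) and Lemma 3. The numbers $a_n=\mathbb E D_n(\theta,w)$ then satisfy $|a_{m+n}-a_m-a_n|\le C$. Hence $a_n/n$ converges, with error at most $C/n$, and (5) follows.

Almost surely the orbit of $\theta$ meets no tie. So $a_n$ is continuous in $w$ by dominated convergence, and $\rho$ is continuous. Away from ties $F_{-w}(-z)=-F_w(z)$, which gives oddness by (5). The translation rule is immediate. ∎

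**Theorem 1.** Suppose that Assumptions 1 and 2 hold, and fix $x^0$. The interpolated solutions of (2) are precompact for locally uniform convergence as $h\to0$. There is $t_0$ such that every limit equals $c(t)\mathbf 1$ on $[t_0,\infty)$, where
$$\dot c=-c+\beta\rho(w(t)). \tag{6}$$

*Proof.* The solutions are uniformly bounded and Lipschitz, which gives precompactness. Put $z^k=x^k/(h\beta)$, $s^k=\operatorname{sgn}(Lx^k)$ and $\xi^k=z^k-z_N^k\mathbf 1$. By Lemma 3, $\xi^k$ is uniformly bounded for $kh\ge t_0:=C\operatorname{osc}(x^0)/\beta$. Thus limits are at consensus after $t_0$, and
$$\xi^{k+1}=\xi^k-s^k+w(kh)+O(h)\pmod{\mathbb R\mathbf 1}. \tag{7}$$
Fix a bounded interval $J\subset[t_0,\infty)$. Along a subsequence, the measures $h\sum_{kh\in J}\delta_{(kh,\xi^k)}$ converge weakly to a measure $\mu=dt\,\mu_t$.

*Equidistribution.* Take $\nu$ as in Assumption 2 and let $\chi(\xi)=e^{\mathrm i\pi\nu^T\xi}$. Whenever $\nu^Ts^k$ is even, (7) gives $\chi(\xi^{k+1})=\chi(w(kh))\chi(\xi^k)+O(h)$. If this holds outside a vanishing fraction of the steps, summation by parts against smooth functions of $t$ yields
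$$(1-\chi(w(t)))\int\chi\,d\mu_t=0\quad\text{for almost every }t.$$
Hence $\int\chi\,d\mu_t=0$.

This applies first to all $\nu\in2\mathbb Z^N$. It shows that $\mu_t$ is uniform modulo $1$ on $\{\xi_N=0\}$, and so is absolutely continuous. Ties form a closed $\mu$-null set, so their frequency tends to zero. Without a tie, $\nu^Ts^k$ is even for every admissible $\nu$. Therefore $\mu_t$ is uniform modulo $2$ on $\{\xi_N=0\}$.

*Averaging.* Fix $n$. The pairs $(t,\xi)$ whose first $n$ steps under $F_{w(t)}$ meet no tie form an open set of full $\mu$-measure. On each compact subset and for small $h$, (7) shows that the next $n$ true sign vectors are those of $F_{w(t)}$. Consequently
$$h\sum_{kh\in J}s_1^k=h\sum_{kh\in J}\frac1n\sum_{j<n}s_1^{k+j}+O(nh)\longrightarrow\int\Big[w_1(t)-\frac{D_n(\xi,w(t))}{n}\Big]d\mu .$$
Adding $U\mathbf 1$, with $U$ independent and uniform on $[0,2)$, makes $\xi$ uniform modulo $2$ in all coordinates and leaves $D_n$ unchanged. By (5), the limit is $\int_J[w_1-\rho(w)]\,dt+O(1/n)$. Letting $n\to\infty$ and summing the first coordinate of (2) gives (6). ∎

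It remains to identify $\rho$. We assume from now on that the gain is at least the spread of $r+\dot r$. By the translation rule, it is then enough to consider $w\in[0,1]^N$. Define
$$\mathcal E_{\deg}(G)=\max_{w\in[0,1]^N}|\rho(w)-\omega^Tw|,\qquad \mathcal E_{\rm ave}(G)=\max_{w\in[0,1]^N}\Big|\rho(w)-\frac{\mathbf 1^Tw}{N}\Big|.$$

**Remark 2.** By (6), $\limsup_t|c-\omega^Tr|\le\beta\mathcal E_{\deg}$, and likewise for the ordinary average. For constant references, $c\to\beta\rho(r/\beta)$. Since $\rho$ is continuous, $\beta\mathcal E_{\deg}$ and $\beta\mathcal E_{\rm ave}$ are exactly the worst-case asymptotic tracking errors. Since $\rho(\mathbf 1-w)=1-\rho(w)$, only upper bounds on $\rho$ need to be proved.

### B. Degree-Weighted Tracking on Graphs of Large Mean Degree

Fix $w\in[0,1]^N$. Let $v=\omega^Tw$ and $\kappa=1+v-\max_iw_i\ge0$, and choose $q$ with $(I-P)q=w-v\mathbf 1$. Put
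$$\theta^k=\theta+k(w+\mathbf 1-v\mathbf 1)-q .$$
Each $\theta^k$ is uniform modulo $2$.

**Lemma 5.** Suppose that vectors $g^k$, which may depend on $\theta$, satisfy
$$g^{k+1}\ge\max\{g^k-\kappa\mathbf 1,\ P(g^k+e^k)\},\qquad e^k=\operatorname{saw}(\theta^k-g^k). \tag{8}$$
Then $F_w^n(\theta)\le g^n+(nv+C)\mathbf 1$ for all $n$, where $C$ depends only on $q$ and $g^0$.

*Proof.* Let $b^k=q+kv\mathbf 1+g^k+e^k$, so that $b^k\equiv\theta+k(w+\mathbf 1)$ modulo $2$. The entry $b_i^{k+1}$ is the largest member of its residue class not exceeding
$$m_i=q_i+(k+1)v+g_i^{k+1}+1.$$
If $(Lb^k)_i\ge0$, then $F_w(b^k)_i\le q_i+kv+g_i^k+w_i\le m_i$. If $(Lb^k)_i<0$, then
$$F_w(b^k)_i<(Pb^k)_i+1+w_i=q_i+(k+1)v+(P(g^k+e^k))_i+1\le m_i.$$
Hence $F_w(b^k)\le b^{k+1}$. Choose an integer $m$ with $b^0+2m\mathbf 1\ge\theta$ and iterate (4). ∎

**Theorem 2.** Every connected graph satisfies
$$\mathcal E_{\deg}(G)\le\sqrt{\frac{\ln N}{\bar d}}+\frac2{\sqrt N}.$$
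For complete graphs, $\mathcal E_{\deg}(K_N)=\Theta(N^{-1/2})$.

*Proof.* **General graphs.** Let $\varepsilon_i=\sqrt{\ln N/d_i}$. By Cauchy–Schwarz, $\bar\varepsilon:=\omega^T\varepsilon\le\sqrt{\ln N/\bar d}$. Solve $(I-P)a=\varepsilon-\bar\varepsilon\mathbf 1$ and set
$$g^k=a+(k\bar\varepsilon+2n_k)\mathbf 1,$$
where $n_k$ counts the steps $j<k$ at which $Pe^j\le\varepsilon$ fails. Since $Pa+\varepsilon=a+\bar\varepsilon\mathbf 1$ and $Pe^k\le\mathbf 1$, condition (8) holds.

The vector $e^k$ is unaffected by $n_k$, so its entries are independent and uniform on $(-1,1]$. The bound $\sinh(t)/t\le e^{t^2/6}$ gives
$$\Pr\{(Pe^k)_i>\varepsilon_i\}\le e^{-3d_i\varepsilon_i^2/2}=N^{-3/2}.$$
Thus $\mathbb E n_k\le k/\sqrt N$, and Lemma 5 gives $\rho\le v+\bar\varepsilon+2/\sqrt N$.

**Complete graphs.** Here $L=NI-\mathbf 1\mathbf 1^T$, so Lemma 5 also holds, with the same proof, for $P=\mathbf 1\mathbf 1^T/N$ and $q=w$. Take $g^k$ proportional to $\mathbf 1$, with increments $\sup_t|N^{-1}\sum_i\operatorname{saw}(\theta_i^k-t)|$. Lemma 2 gives the upper bound.

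For the lower bound, fix $\alpha\in(0,1)$. Let $w_i=1/2$ on a set $S$ of $\lceil\alpha\sqrt N\rceil$ nodes, and $w_i=0$ elsewhere. Then $\sqrt N\,v\to\alpha/2$. Put $f(t)=N^{-1}\sum_{i\notin S}\operatorname{saw}(\theta_i-t)$. The vectors $g^k=(c_k-kv)\mathbf 1$ satisfy (8) if
$$c_{k+1}-c_k\ge\max\{-1/2,\ f(c_k-k)+3v\}.$$
The constant increment $\|f\|_\infty+3v$ is always allowed. Let $\Omega$ be the event that $\|f\|_\infty\le1/2$ and that some $t$ satisfies
$$f(t)+f(t+f(t)+3v-1)+6v<0.$$
On $\Omega$, the bounded sequence alternating between $t$ and $t+f(t)+3v$ is allowed. Lemma 5 and the reverse Fatou lemma give
$$\rho(w)\le\mathbb E\big[(\|f\|_\infty+3v)1_{\Omega^c}\big].$$

By Lemma 2, $\limsup_N\Pr(\Omega^c)\le\Pr\{\min Y\ge-3\alpha\}$, where $Y(t)=Z(t)+Z(t-1)$. On the latter event, the $1$-periodic function $Y+3\alpha$ is nonnegative with mean $3\alpha$. Its Fourier coefficients of index $1$ and $2$ then have modulus at most $3\alpha$, which has probability $O(\alpha^4)$. Cauchy–Schwarz yields $\limsup_N\sqrt N\rho(w)\le C\alpha^2$. For small $\alpha$ this is less than $\alpha/2$. ∎

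Theorem 2 says nothing when $\bar d$ grows more slowly than $\ln N$. The next theorem covers that range under the following condition on a sequence of graphs.

**Assumption 3.** The normalized degrees are uniformly integrable:
$$\lim_{K\to\infty}\ \limsup_{N\to\infty}\sum_{i:\,d_i>K\bar d}\omega_i=0.$$

This holds, for example, if $\max_id_i/\bar d$ is bounded. No expansion property is required.

**Theorem 3.** If Assumption 3 holds and $\bar d\to\infty$, then $\mathcal E_{\deg}(G)\to0$.

The comparison vectors will now adapt to $\theta$. The next lemma shows that neighborhood averages cannot adapt enough to bias the sawtooth.

**Lemma 6.** Under the hypotheses of Theorem 3, fix $\varepsilon>0$, $R\ge2$ and an integer $W\ge1$. For all sufficiently late graphs, there is a set $\Omega\subset(\mathbb R/2\mathbb Z)^N$ of probability at least $1-\varepsilon$ such that
$$\big\|\big(P\operatorname{saw}(\vartheta-\hat g)\big)_+\big\|^2\le\varepsilon$$
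whenever $\vartheta\in\Omega$ and $\hat g=\max_{1\le j\le W}P(b+f^j)$, with $\|(I-P)b\|\le R$ and $\|f^j\|\le R$.

*Proof.* Choose $K$ so that $U=\{i:\sqrt{\bar d}\le d_i\le K\bar d\}$ eventually has $\omega$-mass at least $1-\varepsilon/4$. Call a family of vectors *small* if, for each fixed $\eta\in(0,1)$, its restrictions to $U$ can be covered by $e^{o(N)}$ balls of radius $\eta$ in the norm $\|\cdot\|$.

*Step 1: $\{Pf:\|f\|\le R'\}$ is small for each fixed $R'$.* The map $f\mapsto(Pf)|_U$ is a contraction with squared Hilbert–Schmidt norm
$$\sum_{i\in U}\sum_j\frac{a_{ij}}{d_id_j}\le\frac N{\sqrt{\bar d}}=o(N).$$
So only $o(N)$ singular values exceed $\eta/(2R')$. It suffices to cover a ball of fixed radius in that many dimensions.

*Step 2: $\{Pb:\|(I-P)b\|\le R,\ 0\le\omega^Tb\le2\}$ is small.* Fix $\alpha\in(0,1)$. The part of $b$ in the eigendirections $2\le j\le\alpha N$ lies in an ellipsoid with semi-axes $R/(1-\lambda_j)\ge1$. By volume comparison and Lemma 1, the logarithm of its $\eta$-covering number is at most
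$$\sum_{2\le j\le\alpha N}\ln\frac{3R}{\eta(1-\lambda_j)}\le N\int_0^\alpha\ln\frac{3R}{c_0\eta s^3}\,ds .$$
The rest of $b$ has norm at most $2+R/(c_0\alpha^3)$ and is handled by Step 1. Now let $\alpha\to0$.

*Step 3: a union bound.* Adding an even multiple of $\mathbf 1$ to $b$, we may assume $0\le\omega^Tb\le2$. By Steps 1 and 2, the vectors $\hat g$ form a small family. So do the vectors $P\varphi$ with $\varphi\in[0,1]^N$.

Choose a $2$-periodic Lipschitz function $\psi\ge\operatorname{saw}$ with $|\psi|\le1$ and mean at most $\varepsilon/4$. Let $\varphi$ indicate the positive entries of $P\operatorname{saw}(\vartheta-\hat g)$. These entries are at most $1$, so the quantity to be bounded is at most
$$\langle P\varphi,\operatorname{saw}(\vartheta-\hat g)\rangle\le\frac\varepsilon4+\sum_{i\in U}\omega_i(P\varphi)_i\,\psi(\vartheta_i-\hat g_i).$$
At a further cost of $\varepsilon/4$, the pair $(P\varphi,\hat g)$ can be replaced by one of $e^{o(N)}$ fixed pairs with first member in $[0,1]^U$. For each fixed pair the sum has mean at most $\varepsilon/4$. Since $\sum_{U}\omega_i^2\le K/N$, Hoeffding's inequality shows that it exceeds $\varepsilon/2$ with probability at most $e^{-\varepsilon^2N/(32K)}$. A union bound completes the proof. ∎

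*Proof of Theorem 3.* In Lemma 5, take $g^0=0$ and $g^{k+1}=\max\{g^k,P(g^k+e^k)\}$. Put
$$\zeta^k=(I-P)g^k,\qquad\delta^k=g^{k+1}-g^k=(Pe^k-\zeta^k)_+,\qquad A_n^2=\frac1n\sum_{k<n}\|\delta^k\|^2.$$
Since $\omega^Tg^n\le nA_n$, Lemma 5 gives $\rho-v\le\limsup_n\mathbb E A_n$.

**Energy.** If $\delta_i^k>0$, then $\zeta_i^{k+1}=(Pe^k)_i-(P\delta^k)_i$. Otherwise $\zeta_i^{k+1}=\zeta_i^k-(P\delta^k)_i$. Induction and the formula for $\delta^k$ give
$$-\mathbf 1-\delta^k\le\zeta^k\le\mathbf 1. \tag{9}$$
Moreover, $\langle\delta^k,\zeta^k\rangle=\langle\delta^k,Pe^k\rangle-\|\delta^k\|^2$, so
$$\langle g^{k+1},\zeta^{k+1}\rangle-\langle g^k,\zeta^k\rangle=2\langle P\delta^k,e^k\rangle-\|\delta^k\|^2-\langle\delta^k,P\delta^k\rangle .$$
The last inner product is nonnegative because $\delta^k\ge0$. Also $\langle g^n,\zeta^n\rangle\ge0$. Summing gives
$$A_n^2\le\frac2n\sum_{k<n}\langle P\delta^k,e^k\rangle, \tag{10}$$
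and in particular $A_n\le2$.

**Finite memory.** For $k\ge W$, set
$$\hat g^k=\max_{1\le j\le W}P(g^{k-j}+e^{k-j}),\qquad\hat e^k=\operatorname{saw}(\theta^k-\hat g^k).$$
For $k<W$, set $\hat e^k=e^k$. Call $(i,k)$ *stale* if $W\le k<n$ and $\delta_i^{k-W}=\dots=\delta_i^{k-1}=0$. At all other pairs with $k<n$ we have $\hat e_i^k=e_i^k$.

For each $i$, the sequence $\delta_i^0,\dots,\delta_i^{n-1}$ has at most $n/W$ maximal runs of zeros of length at least $W$. The stale times arising from such a run $[a,b]$ lie in $[a,b+1]$. By (9),
$$\sum_{k=a}^{b-1}(P\delta^k)_i=\zeta_i^a-\zeta_i^b\le2.$$
The endpoints $b$ and $b+1$ account for at most $2n/W$ times per node, and we bound their contribution by Cauchy–Schwarz. Thus
$$\frac1n\sum_{(i,k)\text{ stale}}\omega_i(P\delta^k)_i\le\frac2W+A_n\sqrt{\frac2W}\le\frac5{\sqrt W}.$$
Let $B_n^2=n^{-1}\sum_{k<n}\|(P\hat e^k)_+\|^2$. Since $|e_i^k-\hat e_i^k|\le2$, inequality (10) gives $A_n^2\le20/\sqrt W+2A_nB_n$. Hence
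$$A_n^2\le40/\sqrt W+4B_n^2. \tag{11}$$

**Conclusion.** Suppose that $k\ge W$, that $\theta^k\in\Omega$, and that $\sum_{j=0}^W\|\delta^{k-j}\|\le R-1$. By (9), Lemma 6 applies with $b=g^k$ and $f^j=g^{k-j}+e^{k-j}-g^k$. So $\|(P\hat e^k)_+\|^2\le\varepsilon$. At other times this quantity is at most $1$.

The second condition fails with probability at most $\varepsilon$. Since $A_n\le2$, the third fails on at most a fraction $2(W+1)/(R-1)$ of the steps. By (11),
$$(\rho-v)_+^2\le\frac{40}{\sqrt W}+8\varepsilon+\frac{8(W+1)}{R-1}$$
for all sufficiently late graphs, uniformly in $w$. Choose $W$ large, then $R$ large and $\varepsilon$ small. ∎

### C. Median Tracking on Sparse Graphs

The next theorem bounds how far the agents with inputs above a level $v$ can pull the network.

**Theorem 4.** Let $w\in[0,1]^N$, $v\ge0$ and $0<\varepsilon<1$. Let $W\ge1$ and $1\le\ell\le N$ be integers. Let $n_S$ be the number of edges with both ends in $S=\{i:w_i>v\}$. Call an edge *rough* if $|w_i-w_j|>\varepsilon/W$, and let $n_R$ be the number of rough edges. If
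$$\Xi:=N-2n_S-6n_R-5\varepsilon|E|>0,$$
then
$$\rho(w)\le v+\varepsilon+\frac1\Xi\Big(\frac{4N}{\sqrt\ell}+\frac{18\ell^2|E|}{W}\Big).$$

*Proof.* Subtract $(v+\varepsilon)\mathbf 1$ from $w$. Then $w_i\le1-\varepsilon$ for all $i$, and $w_i\le-\varepsilon$ outside $S$. Let
$$z^k=F_w^k(\theta),\qquad X^m=\max_{k\le mW}z^k,\qquad u^m=(X^m-X^{m-1})/W\in[0,2]^N.$$
Fix $m\ge1$ and write $X=X^m$, $u=u^m$.

If $u_i>0$, let $t_i+1\in((m-1)W,mW]$ be the first time at which $z_i$ equals $X_i$. That step is upward, so its signum is $-1$. Therefore
$$\phi_i:=-(Lz^{t_i})_i=\sum_ja_{ij}\alpha_{ij}>0,\qquad\alpha_{ij}:=z_j^{t_i}-z_i^{t_i}\le X_j-X_i+1+w_i .$$
We bound $\sum_{u_i>0}u_i\phi_i$ from both sides.

**Edges.** Suppose that $ij\in E$ and $u_i,u_j>0$. As in [11], consider the charge $\alpha_{ij}+\alpha_{ji}$. It is at most $2+w_i+w_j$. By (3), it is congruent to $(t_i-t_j)(w_j-w_i)$ modulo $2$.

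On an edge that is not rough, the charge is thus at distance less than $\varepsilon$ from an even integer. It is at most $4-2\varepsilon$, and at most $2-\varepsilon$ if an end lies outside $S$. So the charge is at most
$$Q_{ij}=\begin{cases}4&\text{on rough edges},\\2+\varepsilon&\text{on other edges inside }S,\\ \varepsilon&\text{on the remaining edges}.\end{cases}$$
An edge with $u_i\ge u_j$ contributes at most $u_jQ_{ij}+(u_i-u_j)(X_j-X_i+2)$. This also holds when $u_j=0$. Hence
$$\sum_{u_i>0}u_i\phi_i\le\sum_{ij\in E}Q_{ij}\frac{u_i+u_j}2-u^TLX+2\operatorname{TV}(u). \tag{12}$$

**Nodes.** Let $U_i\in[0,2)$ be $-(Lz^{mW})_i$ reduced modulo $2$. Any two rows of $L$ are linearly independent integer vectors. By (3), the $U_i$ are therefore uniform and pairwise independent.

Set $Y_i=U_i-\varepsilon d_i$ if $i$ meets no rough edge and $\varepsilon d_i\le U_i<2-\varepsilon d_i$. Set $Y_i=0$ otherwise. At a node meeting no rough edge we have $W|(Lw)_i|\le\varepsilon d_i$, so $\phi_i$ is congruent modulo $2$ to a number within $\varepsilon d_i$ of $U_i$. Since $\phi_i>0$, it follows that $\phi_i\ge Y_i$ whenever $u_i>0$.

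The means $y_i=\mathbb E Y_i$ do not depend on $m$. At nodes meeting no rough edge, $y_i=(1-\varepsilon d_i)_+^2\ge1-2\varepsilon d_i$. Consequently
$$\sum_iy_i-\sum_{ij\in E}Q_{ij}\ge\Xi. \tag{13}$$

List the nodes in the depth-first order of a spanning tree. The variation of $u$ along this list is at most $2\operatorname{TV}(u)$. Cut the list into at most $2N/\ell$ consecutive blocks $B$ of size at most $\ell$. Replacing $u$ by its first value on each block gives
$$\sum_iu_i(y_i-Y_i)\le H+4\ell\operatorname{TV}(u),\qquad H=2\sum_B\Big|\sum_{i\in B}(y_i-Y_i)\Big|. \tag{14}$$
Each $Y_i$ has variance at most $1$, so $\mathbb E H\le4N/\sqrt\ell$.

**Energy.** Writing $\mathcal D(x)=x^TLx$, we have
$$u^TLX^m=\frac{\mathcal D(X^m)-\mathcal D(X^{m-1})}{2W}+\frac W2\mathcal D(u).$$
Combine (12) and (14), and use $6\ell|t|-Wt^2/2\le18\ell^2/W$ on each edge. This gives
$$\sum_iy_iu_i-\sum_{ij\in E}Q_{ij}\frac{u_i+u_j}2\le H+\frac{18\ell^2|E|}W-\frac{\mathcal D(X^m)-\mathcal D(X^{m-1})}{2W}.$$
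Take expectations and average over $m=1,\dots,M$. The last term telescopes and contributes at most $O(1/M)$. The average of $\mathbb E u_i^m$ is $\sigma_i=\mathbb E(X_i^M-\theta_i)/(MW)\ge0$. Lemma 3 gives $\sigma_i-\sigma_1=O(1/M)$, and $\liminf_M\sigma_1\ge\rho(w)$. By (13),
$$\Xi\,\rho(w)\le4N/\sqrt\ell+18\ell^2|E|/W.$$
Undoing the shift of $w$ proves the theorem. ∎

**Corollary 1.** Consider connected graphs with at most one cycle and $N\to\infty$. Let $w\in[0,1]^N$ satisfy $\operatorname{TV}(w)=o(N)$. If the empirical distribution of the $w_i$ converges to a law with a unique median $m_*$, then $\rho(w)\to m_*$.

*Proof.* Fix $v>m_*$. For some $\alpha>0$, eventually $|S|\le(1/2-\alpha)N$. Since there is at most one cycle, $n_S\le|S|$ and $|E|\le N$. For fixed $W$ and $\varepsilon<\alpha/5$, we have $n_R\le W\operatorname{TV}(w)/\varepsilon=o(N)$. So eventually $\Xi\ge\alpha N$, and
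$$\limsup_N\rho(w)\le v+\varepsilon+\frac1\alpha\Big(\frac4{\sqrt\ell}+\frac{18\ell^2}W\Big).$$
Let $W\to\infty$, then $\ell\to\infty$, $\varepsilon\to0$ and $v\downarrow m_*$. The lower bound follows by applying this to $\mathbf 1-w$. ∎

### D. Networks That Track the Average

Measure the irregularity of $G$ by $\iota(G)=\frac12\sum_i|\omega_i-1/N|$.

**Theorem 5.** Consider connected graphs with $N\to\infty$ that satisfy Assumption 3. Then
$$\mathcal E_{\deg}(G)\to0\iff\bar d\to\infty,$$
$$\mathcal E_{\rm ave}(G)\to0\iff\bar d\to\infty\ \text{ and }\ \iota(G)\to0.$$

*Proof.* Suppose that $\bar d$ is bounded along a subsequence. At least half of the nodes have degree at most $2\bar d$. For large $N$, we can choose a set $S$ of such nodes whose degrees sum to a number in $[N/24,N/12]$. Let $w$ be the indicator of $S$. Then
$$\omega^Tw\ge\frac1{24\bar d},\qquad\frac{\mathbf 1^Tw}N\ge\frac1{48\bar d}.$$
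In Theorem 4 with $v=0$, we have $2n_S+6n_R\le N/2$. Taking $\ell=N$, $W\to\infty$ and $\varepsilon\to0$ gives $\rho(w)\le8/\sqrt N$. So neither error tends to zero.

If $\bar d\to\infty$, then $\mathcal E_{\deg}\to0$ by Theorem 3. The maximum of $|\omega^Tw-\mathbf 1^Tw/N|$ over $[0,1]^N$ is $\iota(G)$. Hence $|\mathcal E_{\rm ave}-\iota|\le\mathcal E_{\deg}$, which completes the proof. ∎

**Remark 3.** The necessity of $\bar d\to\infty$ does not use Assumption 3. The condition $\iota\to0$ implies Assumption 3, because the nodes with $d_i>2\bar d$ have $\omega$-mass at most $2\iota$. By Theorem 2, both equivalences also hold whenever $\bar d/\ln N\to\infty$. The case left open has $\bar d\to\infty$ and $\bar d=O(\ln N)$, with a vanishing fraction of the nodes carrying a positive fraction of the total degree.

## IV. Examples and Discussion

Let $\beta=2$ and $r_i=(i/N)^2$, with generic constant offsets in $[0,1/N]$ added so that Assumption 2 holds. The average of the references tends to $1/3$. Letting $h\to0$, then $t\to\infty$, then $N\to\infty$ gives the following common positions.

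| Network | Limit | Source |
|---|---|---|
| Path or cycle, in the order $1,\dots,N$ | $1/4$ | Corollary 1 |
| Ring with $m<N/2$ neighbors on each side, $m\to\infty$ at any rate | $1/3$ | Theorem 3 |
| Complete bipartite graph with one side $\{1,\dots,m\}$, $\ln N\ll m\ll N$ | $1/6$ | Theorem 2 |

The controller and the references are the same in all three rows. The same limits hold for every larger fixed gain.

## V. Conclusions

The signal tracked by the sampled node-wise signum controller depends on the graph. It approaches the degree-weighted average when the mean degree grows under the conditions of Theorem 2 or 3. It approaches a median on trees and cycles with slowly varying references. Under uniform integrability of the degrees, the intended average is obtained exactly on asymptotically regular networks of diverging degree. These results concern the first-order loop with a common gain and nonresonant references. Unequal gains, and direct sampling of the double-integrator and Euler–Lagrange controllers of [1], are not treated.

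## References

[1] S. Rahili and W. Ren, "Heterogeneous distributed average tracking," arXiv:1612.00936, 2016.

[2] S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch, and S. Martínez, "Tutorial on dynamic average consensus: The problem, its applications, and the algorithms," arXiv:1803.04628.

[3] F. Chen, Y. Cao, and W. Ren, "Distributed average tracking of multiple time-varying reference signals with bounded derivatives," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[4] J. Cortés, "Finite-time convergent gradient flows with applications to network consensus," *Automatica*, vol. 42, 2006.

[5] J. Wei, A. R. F. Everts, M. K. Camlibel, and A. J. van der Schaft, "Consensus dynamics with arbitrary sign-preserving nonlinearities," arXiv:1508.02080.

[6] J. G. Lee, S. Trenn, and H. Shim, "Synchronization with prescribed transient behavior: Heterogeneous multi-agent systems under funnel coupling," arXiv:2012.14580.

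[7] L. Dieci and C. Elia, "Piecewise smooth systems near a co-dimension 2 discontinuity manifold: Can one say what should happen?" arXiv:1508.02639.

[8] M. R. Jeffrey, G. Kafanas, and D. J. W. Simpson, "Jitter in dynamical systems with intersecting discontinuity surfaces," arXiv:1610.03976.

[9] L. Levine, "Parallel chip-firing on the complete graph: Devil's staircase and Poincaré rotation number," *Ergodic Theory Dynam. Systems*, vol. 31, 2011.

[10] V. Kiss, L. Levine, and L. Tóthmérész, "The devil's staircase for chip-firing on random graphs and on graphons," *Random Structures Algorithms*, vol. 66, 2025.

[11] D. Wang and N. Lannan, "All parallel chip-firing games with $2|E|-|V|<|\sigma|<2|E|$ have period 2," arXiv:2608.04153, 2026.

[12] M. R. Herman, "Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2," *Comment. Math. Helv.*, vol. 58, 1983.

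[13] R. Lyons and S. Oveis Gharan, "Sharp bounds on random walk eigenvalues via spectral embedding," *Int. Math. Res. Not.*, 2018.
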